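\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,lmodern,microtype}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\safe}{\operatorname{safe}}

\title{\normalfont Sharp Regret Exponents for Stage-Wise Constrained Contextual Bandits without the Cumulative Design Condition}
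\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for bandits with stage-wise constraints usually add a term for learning the reward to a term for learning the cost. For infinite action sets and convex cost classes, Hu, Simchi-Levi, and Azizan prove such a bound, of order $\Ot(\sqrt T)$, under a cumulative reward-design condition. We replace this condition by a necessary one, that the reward be learnable at rate $\Ot(\sqrt T)$ under each known cost, and determine the resulting regret. For cost classes of affine dimension $d$, the optimal worst-case exponent is $(2d+2)/(3d+5)$. If the reward class also has a bounded design condition number, it is $(4d+4)/(7d+9)$. Both exceed $1/2$ for $d\ge2$, and infinite-dimensional classes of polylogarithmic entropy attain the limits $2/3$ and $4/7$. The lower bounds use fixed classes, and the upper bounds come from a black-box reduction to known-cost learners. We also characterize the convex parameter domains that always preserve the exponent $1/2$: they are those approximable by polytopes with subpolynomially many vertices.
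\end{abstract}

\section{Introduction}
A learner that assigns treatments or recommends products often has to keep the risk of every decision below a limit. Contextual bandits with stage-wise constraints describe this requirement when both benefit and risk are learned from the chosen actions \citep{amani,pac21,pac24}. Their analyses typically bound regret by the sum of a reward term and a cost term, which suggests that the two unknowns can be treated separately.

\citet{hsa} give a general result of this form. Their cost term is $\Ot(\sqrt T)$ for every convex cost class of polylogarithmic covering entropy. With infinitely many actions, their reward term needs a further hypothesis with two parts: a bounded design condition number, and a cumulative bound on the design bonus along every policy sequence. The second part restricts even sequences that no good learner would use. What is clearly necessary is only that the reward can be learned when the cost is revealed in advance. This leads us to ask:
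\begin{center}
\itshape
If the reward is learnable at rate $\Ot(\sqrt T)$ under each known cost,\\
what regret is possible when the cost is an unknown member of a convex class?
\end{center}

\paragraph{Our contribution.}
We find the exact worst-case exponent for every cost dimension, both with and without the first part of the design hypothesis. The regret is not additive. Already with two cost parameters, there is a model in which revealing either unknown gives $\Ot(\sqrt T)$ regret, while learning both requires $T^{6/11-o(1)}$. Another such model has design condition number at most two and requires $\Omega(T^{12/23})$. It satisfies every hypothesis of the infinite-action theorem of \citet{hsa} except the cumulative bound.

The obstruction is the shape of the cost class. A curved boundary has many disjoint shallow caps, and each cap can make a different group of actions worth searching. A learner that knows the cost searches one group. A learner that does not must either search many groups or pay to locate the cost. Our algorithm matches this tradeoff by running a known-cost learner at each vertex of a polytope inscribed in the cost confidence set. For polytopal cost classes it gives $\Ot(\sqrt T)$ regret with no design hypothesis.

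\paragraph{Paper structure.}
Table~\ref{tab:comparison} lists the rates, and Appendix~\ref{app:related} reviews earlier work. Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:algo} describes the reduction. Section~\ref{sec:theory} states the matching bounds, and Section~\ref{sec:domains} treats an arbitrary convex parameter domain. Tools and complete proofs are in Appendices~\ref{app:tools}--\ref{app:domains}.

\begin{table}[t]
\caption{Regret with infinitely many actions and classes of polylogarithmic entropy. ``Known-cost'' is Assumption~\ref{ass:known}, and ``bounded design'' is Assumption~\ref{ass:design}. The last four rows are worst-case optimal up to a factor $T^{o(1)}$.}
\label{tab:comparison}
\centering\small
\begin{tabular}{llll}
\toprule
Result & Reward hypothesis & Cost class & Regret\\
\midrule
\citet{hsa} & Bounded and cumulative design & Convex & $\Ot(\sqrt T)$\\
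Theorem~\ref{thm:domains} & Known-cost & Polytope & $\Ot(\sqrt T)$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & Known-cost & Convex, dimension $d$ & $T^{(2d+2)/(3d+5)}$\\
 & Known-cost & Convex & $T^{2/3}$\\
 & Known-cost, bounded design & Convex, dimension $d$ & $T^{(4d+4)/(7d+9)}$\\
 & Known-cost, bounded design & Convex & $T^{4/7}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:setup}
\paragraph{Notation.}
Let $[n]=\{1,\ldots,n\}$. For a function $\psi$ on $\cX\times\cA$ and an action distribution $p$, put $\psi(x,p)=\int\psi(x,a)\,p(da)$. A policy in place of $p$ is evaluated at $x$. We write $\cN(\mathcal K,u)$ for the covering number in the uniform norm. The relation $A\lesssim B$ means $A\le CB\log^C(eT/\delta)$, where $C$ depends only on the dimension $d$, the safety gap, and the constants in our assumptions.

\subsection{Stage-Wise Constraints and Minimax Regret}
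We use the model of \citet{hsa}. The learner knows classes $\cF$ and $\cC$ of functions from $\cX\times\cA$ to $[0,1]$, and a threshold $\tau\in(0,1)$. In round $t$, its history $\cH_{t-1}$ determines a policy $\pi_t$. A context $X_t$ is drawn independently from an unknown law $Q$, and the learner samples $A_t\sim\pi_t(\cdot\mid X_t)$. It then sees a reward $R_t\in[0,1]$ and a cost $Y_t\in[0,1]$. Put $Z_t=(X_t,A_t)$. Conditional on everything before them, including the learner's coins, these labels have means $f^*(Z_t)$ and $c^*(Z_t)$, with $f^*\in\cF$ and $c^*\in\cC$.

A distribution $p$ is \emph{$c$-feasible} at $x$ if $c(x,p)\le\tau$. Define
\[
v(x;c)=\max\{f^*(x,p):c(x,p)\le\tau\},\qquad
\Reg(T)=\sum_{t=1}^T\EE_X[v(X;c^*)-f^*(X,\pi_t)],
\]
where $\EE_X$ integrates a fresh context with the history fixed. Let $\pi^*$ attain $v(\cdot\,;c^*)$. As in \citet{hsa}, we assume that the maxima we use are attained and that suprema and selection rules are measurable.

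The minimax regret $\mathfrak R_{T,\delta}(\cF,\cC)$ is the infimum of the $R\ge0$ for which some learner has the following guarantee. For all $Q,f^*,c^*$ and label laws, with probability at least $1-\delta$, every $\pi_t$ is $c^*$-feasible at every context and $\Reg(T)\le R$. The \emph{regret exponent} of $(\cF,\cC)$ is $\limsup_{T\to\infty}\log(1+\mathfrak R_{T,1/T})/\log T$.

\subsection{Function Classes and Known-Cost Learnability}
\begin{assumption}\label{ass:base}
A known action $a_0$ has $c(x,a_0)=c_0<\tau$ for all $x$ and all $c\in\cC$. The class $\cC$ is convex. There is a constant $C_0$ with $\log\cN(\mathcal K,u)\le C_0\log^{C_0}(e/u)$ for $\mathcal K\in\{\cF,\cC\}$ and $0<u\le1$.
\end{assumption}
We write $\Delta=\tau-c_0$. Assumption~\ref{ass:base} combines Assumptions 1--3 of \citet{hsa}. Their offline oracles then exist with polylogarithmic error, by their Appendix~G.3. Their Theorem~2, applied to a singleton reward class, gives $\mathfrak R_{T,\delta}(\{f\},\cC)\lesssim\sqrt T$. So the cost is always easy to learn when the reward is known. Our next assumption is the corresponding statement for the reward.

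\begin{assumption}\label{ass:known}
There is a constant $G$ such that $\mathfrak R_{T,\delta}(\cF,\{c\})\le G\sqrt T\log^G(eT/\delta)$ for all $c\in\cC$, $T\ge1$, and $\delta\in(0,1)$.
\end{assumption}
This is necessary for $\mathfrak R_{T,\delta}(\cF,\cC)\lesssim\sqrt T$, since a learner for $\cC$ is also a learner for $\{c\}$.

\begin{assumption}\label{ass:design}
There are a constant $M$ and action distributions $\rho_x$ such that $\sup_a\psi(x,a)^2\le M\psi^2(x,\rho_x)$ for all $x$ and all $\psi\in\cF-\cF$.
\end{assumption}
This bounds the design condition number of \citet{fdesign}. Assumption~5 of \citet{hsa} requires such a bound. It also requires, for the optimal designs, given masses $\lambda_x\ge1$, and \emph{every} sequence $p_1,p_2,\ldots$, that
\begin{equation}\label{eq:cumulative}
\sum_{t=1}^T\int\sup_{\psi\in\cF-\cF}
\frac{\psi(x,a)^2}{\lambda_x\psi^2(x,\rho_x)+\sum_{s<t}\psi^2(x,p_s)}\,p_t(da)
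\le\operatorname{polylog}(T).
\end{equation}
With constants uniform in $x$, their assumption implies Assumptions~\ref{ass:known} and~\ref{ass:design}. We never assume~\eqref{eq:cumulative}.

\section{Algorithm Design}\label{sec:algo}
The reduction maintains a cost confidence set that changes rarely. It first shrinks this set in the directions that matter to the optimal policy. It then passes the reward problem to known-cost learners.

\subsection{Polyhedral Cost Confidence Sets}
Fix $T\ge2$ and put $\zeta=\delta/6$. Lemma~\ref{lem:features} supplies a map $\phi$ into the unit ball of $\RR^m$, with $m\lesssim1$, whose coordinates approximately span all cost differences. Let
\[
\Sigma_t=I+\sum_{s<t}\phi(Z_s)\phi(Z_s)^\top,\qquad
\beta=1+\sqrt{m\log(1+T)+2\log(1/\zeta)}.
\]
A \emph{phase} starts at $t=1$, with confidence set $\cC$. A new phase starts whenever $\det\Sigma_t$ is at least twice its value at the start of the current phase. At that time we intersect the confidence set with
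\begin{equation}\label{eq:confidence}
\Bigl\{c:\Bigl\|\Sigma_t^{-1/2}\sum_{s<t}\phi(Z_s)\bigl(c(Z_s)-Y_s\bigr)\Bigr\|_\infty\le\beta\Bigr\},
\end{equation}
which imposes $2m$ linear inequalities on $c$. Let $\cS_t$ be the set in force in round $t$, and let $w_t(z)=\sup_{c,c'\in\cS_t}|c(z)-c'(z)|$ be its width. At a context $x$, define the safe mixture
\[
\safe_t(p)=\gamma p+(1-\gamma)\delta_{a_0},\qquad
\gamma=\gamma_t(x,p)=\frac{\Delta}{\Delta+w_t(x,p)}\ge\frac\Delta2.
\]

\subsection{Simulating Known-Cost Learners}
\begin{definition}\label{def:vertex}
A \emph{vertex rule} of size $N$ and accuracy $\eta\ge0$ selects $c_1,\ldots,c_N\in\cS_t$, with repetitions allowed. Whenever $\cS_t$ contains every member of $\cC$ within $1/T$ of $c^*$, some convex combination $\bar c$ of the selected functions must satisfy $|c^*-\bar c|\le\eta w_t+1/T$ pointwise.
\end{definition}
Any single member of $\cS_t$ gives $N=\eta=1$. If $\cC$ has affine dimension at most $d$, Lemma~\ref{lem:polytope} gives $N\le C_d\eta^{-(d-1)/2}$ for every $\eta\in(0,1]$.

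\begin{algo}[Vertex reduction]\label{alg:main}
The inputs are a vertex rule and integers $0\le n_0\le n_1$ with $n_1\ge1$ and $n_0+n_1\le T$. We allow $n_0>0$ only under Assumption~\ref{ass:design}. If a set from which we must select is empty, we play $a_0$ from then on.
\begin{enumerate}
\item \emph{Coarse reward fit.} If $n_0=0$, put $\hat f=0$ and $h=1$. Otherwise play $\Delta\rho_x+(1-\Delta)\delta_{a_0}$ for $n_0$ rounds, fit $\hat f\in\cF$ by least squares, and put $h=n_0^{-1/2}$.
\item \emph{Cost localization.} Put $\mu=h\sqrt{n_1}\ge1$. For $n_1$ rounds, let $\pi_t(\cdot\mid x)$ maximize
\[
\hat f(x,p)+(\mu+1/\Delta)\,w_t(x,p)
\]
over the distributions that are $c$-feasible at $x$ for all $c\in\cS_t$.
\item \emph{Vertex simulation.} At the start of this stage and of each later phase, select $c_1,\ldots,c_N$ and start a fresh known-cost learner for each. Let $p_{j,t}$ be the current policy of learner $j$. After seeing $X_t$, draw $j\in[N]$ and $U\in[0,1]$ independently and uniformly. Sample $A_t$ from $p_{j,t}$ if $U\le\gamma_t(X_t,p_{j,t})$, and otherwise play $a_0$. If $U\le\Delta/2$, give learner $j$ the observation $(X_t,A_t,R_t,c_j(Z_t))$.
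\end{enumerate}
\end{algo}
The policy in Stage~3 is $\pi_t=N^{-1}\sum_j\safe_t(p_{j,t})$. The decision to pass on an observation does not depend on the context, so each simulated learner still sees contexts drawn from $Q$.

\section{Theoretical Guarantees}\label{sec:theory}
For $q\in\{1/2,3/4\}$ and $\nu\ge0$, define
\[
\kappa_q(\nu)=\frac{1+\nu}{2+(1+q)\nu},\qquad \kappa_q(\infty)=\frac1{1+q}.
\]
With $\nu_d=(d-1)/2$, these become
\[
\kappa_{1/2}(\nu_d)=\frac{2d+2}{3d+5},\qquad
\kappa_{3/4}(\nu_d)=\frac{4d+4}{7d+9}.
\]
We allow $d\in\{1,2,\ldots,\infty\}$, where $d=\infty$ places no restriction on the dimension.

\begin{theorem}\label{thm:lower}
For each $d$ and each $q\in\{1/2,3/4\}$, there is a fixed pair $(\cF,\cC)$ with the following properties. It satisfies Assumptions~\ref{ass:base} and~\ref{ass:known} with $\Delta=1/2$, and $\cC$ has affine dimension at most $d$. If $q=3/4$, it also satisfies Assumption~\ref{ass:design} with $M=2$. For every horizon $T$, every learner, whether feasible or not, has
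\[
\EE\Reg(T)\ge T^{\kappa_q(\nu_d)-o(1)}
\]
on some instance. For $q=3/4$, the bound is $\Omega(T^{\kappa_q(\nu_d)})$ if $d<\infty$ and $\Omega(T^{4/7}/\log T)$ if $d=\infty$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:base} and~\ref{ass:known} hold and that $\cC$ has affine dimension at most $d$. Then $\mathfrak R_{T,\delta}(\cF,\cC)\lesssim T^{\kappa_{1/2}(\nu_d)}$. If Assumption~\ref{ass:design} also holds, then $\mathfrak R_{T,\delta}(\cF,\cC)\lesssim T^{\kappa_{3/4}(\nu_d)}$.
\end{theorem}

A learner whose regret is at most $R$ with probability $1-1/T$ has expected regret at most $R+1$. The two theorems therefore identify the largest possible regret exponent in each case. Theorem~\ref{thm:upper} follows by tuning the next bound.

\begin{proposition}\label{prop:reduction}
Suppose that Assumptions~\ref{ass:base} and~\ref{ass:known} hold, and that $d<\infty$ or $N=1$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} is feasible at all contexts in all rounds, and
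\[
\Reg(T)\lesssim n_0+hn_1+\frac{\eta T}{\sqrt{n_1}}+\sqrt{NT}.
\]
\end{proposition}

\paragraph{Proof sketch.}
Suppose the target regret is $\Lambda$, so that gains of size $\eps=\Lambda/T$ must be found. If each informative cost observation incurs constant regret, the cost can be located to accuracy $\Lambda^{-1/2}$. A bounded design lets us first estimate all rewards to accuracy $h=\Lambda^{-1/2}$. We can then afford $\Lambda/h$ cost observations, which give accuracy $\Lambda^{-3/4}$. This explains the two values of $q$.

The remaining cost uncertainty must be resolved to relative accuracy $\eta=\eps\Lambda^q$. If $c^*$ is a convex combination of vertices, then $\pi^*$ is feasible at each context for one of them. It thus suffices to simulate the $N\approx\eta^{-\nu_d}$ vertices of an approximating polytope, at a price of $\sqrt{NT}$. Conversely, a ball has about $N$ disjoint caps of relative depth $\eta$. To each cap we attach a search problem that costs $1/\eps$ and offers a gain of $\eps$ per round. One such problem is consistent with Assumption~\ref{ass:known}, but all of them together cost $N/\eps$. Both calculations give $\Lambda^2=NT$, that is, $\Lambda=T^{\kappa_q(\nu_d)}$. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

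\section{Extension to General Parameter Domains}\label{sec:domains}
Dimension gives only the worst case over shapes. Fix a convex body $\Theta\subset\RR^d$. We say that $\cC$ is \emph{parametrized by} $\Theta$ if $\cC=\{c_\theta:\theta\in\Theta\}$ and each $c_\theta(z)$ is affine in $\theta$. Let $\mathsf V(r)$ be the least number of points of $\Theta$ whose convex hull is within Hausdorff distance $r$ of $\Theta$, and put
\[
\nu(\Theta)=\limsup_{r\downarrow0}\frac{\log\mathsf V(r)}{\log(1/r)}.
\]

\begin{theorem}\label{thm:domains}
Consider the pairs that satisfy Assumptions~\ref{ass:base} and~\ref{ass:known} and whose cost class is parametrized by $\Theta$.
\begin{enumerate}
\item If $\nu(\Theta)=0$, every such pair has regret exponent at most $1/2$. If $\Theta$ is a polytope, its minimax regret is $\Ot(\sqrt T)$.
\item If $\nu(\Theta)>0$, some such pair has regret exponent greater than $1/2$ and also satisfies Assumption~\ref{ass:design}.
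\end{enumerate}
\end{theorem}
For example, known-cost learnability suffices for $\Ot(\sqrt T)$ regret when two cost parameters range over a square, and does not suffice when they range over a disc. The proof is in Appendix~\ref{app:domains}.

\begin{remark}\label{rem:cube}
The constant for polytopes cannot be polynomial in $d$. Restrict the cube example of Appendix~\ref{app:lower}, with $q=3/4$, to its context $k=d$. It is parametrized by $[0,1]^d$ and satisfies all three assumptions with absolute constants. At $T=2^d$, its regret is $\Omega(2^{d/14}\sqrt T/d)$.
\end{remark}

\section{Discussion}
The cumulative design condition of \citet{hsa} cannot be weakened to known-cost learnability, even if a bounded design is kept. The exponents above give the exact loss, and Theorem~\ref{thm:domains} identifies the parameter domains on which there is none. Our upper bounds are statistical: we do not claim computational efficiency or optimal dependence on $\Delta$. We also leave open the exact worst-case exponent for an individual domain with $0<\nu(\Theta)<\nu_d$.

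\subsection*{AI Use Statement}
This paper, including its proofs, was produced by an AI system.

\appendix
\section{Detailed Related Work}\label{app:related}
\paragraph{Additive bounds under unknown constraints.}
\citet{pac24} bound regret by a sum of reward and cost eluder-dimension terms, and \citet{dp} use eluder dimension for constraints on realized costs. The closest result to ours is Theorem~2 of \citet{hsa}, whose model and feature construction we use. The closest reduction is due to \citet{sy}. Their bound is additive in the regret of an online learning oracle, but losses are fully observed and the oracle must handle adversarially changing action sets. Our learners have bandit feedback and need only handle one fixed cost. Safe mixtures and cost-width bonuses come from \citet{pac21,pac24}.

\paragraph{Reward designs.}
\citet{xz} treat large action sets through counterfactual action divergences, and \citet{fdesign} introduce the nonlinear design in Assumption~\ref{ass:design}. For unconstrained problems, \citet{qz} give a design-based complexity measure and show that a passive sequential coefficient can be inadequate. Assumption~\ref{ass:known} is stated through the minimax regret itself, so it covers any sufficient condition for $\Ot(\sqrt T)$ known-cost regret.

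\paragraph{Algorithmic and geometric tools.}
Determinant-based phases are from \citet{aps}. Optimizing over the vertices of a polyhedral confidence set appears in \citet{dani}, and combining black-box bandit learners is studied by \citet{corral}. The exponent $(d-1)/2$ for polytope approximation is due to \citet{dudley} and \citet{bi}. Lemma~\ref{lem:caps} uses the covering formulation of polytope approximation \citep{clarkson} and the standard comparison of fractional and integral covers \citep{lovasz}.

\paragraph{Lower bounds with costly information.}
Our change of measure follows the pattern of \citet{auer}. The rate $T^{2/3}$ for problems in which information must be bought is familiar from partial monitoring \citep{cls}. In our examples, revealing either unknown removes this difficulty, and the geometry of the cost class sets the exponent.

\section{Useful Math Tools}\label{app:tools}
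\begin{lemma}[{\citealp[Lemmas 7 and 8]{hsa}}]\label{lem:features}
Under Assumption~\ref{ass:base}, there are $1\le m\le\operatorname{polylog}(T)$ and a map $\phi:\cX\times\cA\to\RR^m$ with $\|\phi\|_2\le1$ and the following property. For all $c,c'\in\cC$, some $y\in\RR^m$ has $\|y\|_2\le2\sqrt m$ and $\|c-c'-y^\top\phi\|_\infty\le1/T$.
\end{lemma}

\begin{lemma}[{\citealp[Appendices E.1 and G.3]{hsa}}]\label{lem:ls}
Play a fixed policy $\pi$ for $n\le T$ rounds, and let $\hat f\in\cF$ minimize the total squared reward loss to within $1/2$. With probability at least $1-\zeta$,
\[
n\,\EE_X(\hat f-f^*)^2(X,\pi)\le C\bigl[\log\cN(\cF,1/(6T))+\log(eT/\zeta)\bigr],
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{aps}}]\label{lem:self}
Put $\xi_s=Y_s-c^*(Z_s)$. With probability at least $1-\zeta$, for all $t$,
\[
\Bigl\|\Sigma_t^{-1/2}\sum_{s<t}\phi(Z_s)\xi_s\Bigr\|_2^2\le\log\det\Sigma_t+2\log(1/\zeta).
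\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $L_1,\ldots,L_n\in[0,1]$ be adapted, with conditional means $\bar L_t$. For any $\zeta'\in(0,1)$, each of the following holds with probability at least $1-\zeta'$:
\[
\sum_t\bar L_t\le2\sum_tL_t+2\log(1/\zeta'),\qquad
\sum_tL_t\le2\sum_t\bar L_t+\log(1/\zeta').
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Hence $\exp\sum_t(\bar L_t/2-L_t)$ and $\exp\sum_t(L_t-2\bar L_t)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

The last tool is an affine-invariant form of the theorem of \citet{bi}. We include the classical argument.

\begin{lemma}\label{lem:polytope}
Let $\cS\subseteq\cC$ be nonempty and convex, with affine dimension at most $d<\infty$ and width $w$. For $0<\eta\le1$, there are at most $C_d\eta^{-(d-1)/2}$ points of $\cS$ such that each $c\in\cS$ satisfies $|c-\bar c|\le\eta w$ for some $\bar c$ in their convex hull.
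\end{lemma}
\begin{proof}
We may assume that $\cS$ is not a singleton. John's theorem gives coordinates on its affine hull in which $B/d\subseteq\overline\cS\subseteq B$, where $B$ is the Euclidean unit ball. Comparing antipodal points of $B/d$ shows that $|c(z)-c'(z)|\le(d/2)\|c-c'\|_2\,w(z)$ for $c,c'\in\overline\cS$.

Put $\lambda=2\sqrt{\eta/d}$, and take a $\lambda$-net $\{y_j\}$ of the sphere of radius two, of size at most $C_d\eta^{-(d-1)/2}$. Let $x_j$ be the projection of $y_j$ onto $\overline\cS$. Given a unit vector $u$, let $x$ maximize $\langle u,\cdot\rangle$ on $\overline\cS$. Choose $s\ge1$ so that $y=x+su$ lies on the sphere, and choose $j$ with $\|y-y_j\|_2\le\lambda$. Since $\langle y_j-x_j,x-x_j\rangle\le0$,
\[
s\langle u,x-x_j\rangle\le\langle y-y_j,x-x_j\rangle-\|x-x_j\|_2^2\le\lambda^2/4=\eta/d.
\]
Thus the hull of the $x_j$ is within Hausdorff distance $\eta/d$ of $\overline\cS$. Moving each $x_j$ by at most $\eta/d$ puts it in $\cS$. The resulting distance is at most $2\eta/d$, which proves the claim.
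\end{proof}

\section{Proof of the Regret Upper Bound}\label{app:upper}
We first control the confidence sets, then analyze Stages~2 and~3 separately. We may assume $N\le T$, since otherwise the regret bound is trivial. If the algorithm switches permanently to $a_0$, we set all later widths and learner gaps to zero. Every concentration inequality is applied under the original interaction law.

\subsection{Cost Confidence and Safe Mixtures}
\begin{lemma}\label{lem:confidence}
There are at most $P=1+m\log_2(1+T)$ phases. With probability at least $1-2\zeta$, every $c\in\cC$ within $1/T$ of $c^*$ belongs to every $\cS_t$, and
\begin{equation}\label{eq:width}
\sum_{t=1}^T\EE_Xw_t^2(X,\pi_t)\le W^2
\end{equation}
for a deterministic $W\lesssim1$.
\end{lemma}
\begin{proof}
We have $\det\Sigma_t\le(1+T)^m$, which bounds the number of phases. Changing $c$ uniformly by at most $1/T$ changes the vector in~\eqref{eq:confidence} by at most one in Euclidean norm. Retention therefore follows from Lemma~\ref{lem:self}.

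Consider a phase with first round $t'$ and last round $t''$, and put $\Sigma=\Sigma_{t'}$. For $c,c'\in\cS_{t'}$, Lemma~\ref{lem:features} gives $c-c'=y^\top\phi+\psi$ with $\|y\|_2\le2\sqrt m$ and $\|\psi\|_\infty\le1/T$. Then
\[
\Sigma y=y+\sum_{s<t'}\phi(Z_s)(c-c')(Z_s)-\sum_{s<t'}\phi(Z_s)\psi(Z_s).
\]
Multiplying by $\Sigma^{-1/2}$ and using~\eqref{eq:confidence} gives $\|y\|_\Sigma\le B_0:=2\sqrt m+2\beta\sqrt m+1$. Hence $w_t(z)\le1/T+B_0\|\phi(z)\|_{\Sigma^{-1}}$ throughout the phase.

For positive semidefinite $A$, we have $\det(I+A)\ge1+\operatorname{tr}A$. Therefore
\[
1+\sum_{t'\le s<t''}\|\phi(Z_s)\|_{\Sigma^{-1}}^2\le\frac{\det\Sigma_{t''}}{\det\Sigma}<2.
\]
The last round adds at most one to the sum. Summing over phases gives $\sum_tw_t(Z_t)^2\le2+4B_0^2P$. Lemma~\ref{lem:mart} now yields~\eqref{eq:width}.
\end{proof}

\begin{lemma}\label{lem:safe}
Suppose that $p$ is $c$-feasible at $x$ for some $c\in\cS_t$, and let $s=\safe_t(p)$. Then $s$ is $c'$-feasible at $x$ for all $c'\in\cS_t$, and
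\[
w_t(x,s)\ge\frac\Delta2w_t(x,p),\qquad f^*(x,p)\le f^*(x,s)+\frac{w_t(x,s)}\Delta.
\]
\end{lemma}
\begin{proof}
We have $c'(x,s)\le\gamma(\tau+w_t(x,p))+(1-\gamma)c_0=\tau$. Since $w_t(x,a_0)=0$, we also have $w_t(x,s)=\gamma w_t(x,p)$. The reward lost by mixing is at most $1-\gamma=w_t(x,s)/\Delta$.
\end{proof}

\subsection{Localizing the Cost along the Optimal Policy}
Let $\bar w$ be the width in the last round of Stage~2. The sets are nested, so $w_t\ge\bar w$ in Stage~2 and $w_t\le\bar w$ in Stage~3. Put $D(x)=\sup_a|\hat f(x,a)-f^*(x,a)|$. If $n_0=0$, then $D\le1=h$. Otherwise, Assumption~\ref{ass:design} and Lemma~\ref{lem:ls} give $\EE_XD(X)^2\lesssim M/(\Delta n_0)$. In either case, with probability at least $1-\zeta$,
\begin{equation}\label{eq:coarse}
\EE_XD(X)\lesssim h.
\end{equation}

\begin{lemma}\label{lem:localize}
On~\eqref{eq:coarse} and the event of Lemma~\ref{lem:confidence}, the regret $\Reg_2$ of Stage~2 satisfies $\Reg_2\lesssim hn_1$, and $\EE_X\bar w(X,\pi^*)\lesssim n_1^{-1/2}$.
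\end{lemma}
\begin{proof}
By Lemma~\ref{lem:safe}, $s=\safe_t(\pi^*)$ is admissible in the maximization that defines $\pi_t$. Consequently,
\begin{align*}
f^*(x,\pi^*)+\frac{\mu\Delta}2\bar w(x,\pi^*)
&\le f^*(x,s)+(\mu+1/\Delta)w_t(x,s)\\
&\le f^*(x,\pi_t)+2D(x)+(\mu+1/\Delta)w_t(x,\pi_t).
\end{align*}
Integrate over $x$ and sum over the stage. By~\eqref{eq:width} and the Cauchy--Schwarz inequality,
\[
\Reg_2+\frac{\mu\Delta n_1}2\EE_X\bar w(X,\pi^*)
\le2n_1\EE_XD(X)+(\mu+1/\Delta)W\sqrt{n_1}\lesssim hn_1.
\]
The policies are $c^*$-feasible, so both terms on the left are nonnegative. The claims follow because $h/\mu=n_1^{-1/2}$.
\end{proof}

\subsection{The Simulated Learners}
We prepare each known-cost learner as follows. Since it knows $c_j$, it can replace any policy that is not $c_j$-feasible everywhere by $\delta_{a_0}$. This preserves its guarantee and makes all its regret terms nonnegative. We then run it with doubling horizons. By Assumption~\ref{ass:known}, with probability at least $1-\zeta/(NP)$, its regret after $n$ steps is at most $\Gamma\sqrt n$ for all $n\le T$, where $\Gamma\lesssim1$.

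Define the learner gap $r_{j,t}(x)=v(x;c_j)-f^*(x,p_{j,t})\in[0,1]$, where $c_j$ is the $j$th vertex of the current phase. Sums over $t$ in the rest of this appendix range over Stage~3.

\begin{lemma}\label{lem:learners}
With probability at least $1-3\zeta$, we have $\sum_t\EE_Xr_{j,t}(X)\lesssim\sqrt{NT}$ for all $j\in[N]$.
\end{lemma}
\begin{proof}
Let $F_{j,t}$ indicate that learner $j$ receives the observation in round $t$. This event has probability $\Delta/(2N)$ and is independent of $(\cH_{t-1},X_t)$. When it occurs, $A_t$ is drawn from $p_{j,t}$, since $\gamma_t\ge\Delta/2$. Conditional on the learner's own past, its next context thus has law $Q$, and by the tower property its reward has conditional mean $f^*$. Each learner therefore faces a valid instance of $(\cF,\{c_j\})$. We may continue that instance with independent data after its phase ends.

At most $NP$ learners are started, so all their guarantees hold with probability at least $1-\zeta$. On that event, the Cauchy--Schwarz inequality over phases gives
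\[
\sum_tF_{j,t}\,\EE_Xr_{j,t}(X)\le\Gamma\Bigl(P\sum_tF_{j,t}\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:mart}, with probability at least $1-2\zeta$, every $j$ satisfies
\[
\sum_tF_{j,t}\le\frac TN+\log\frac N\zeta,\qquad
\frac\Delta{2N}\sum_t\EE_Xr_{j,t}(X)\le2\sum_tF_{j,t}\,\EE_Xr_{j,t}(X)+2\log\frac N\zeta.
\]
Together these give a bound $\lesssim\sqrt{NT}+N$, and $N\le T$.
\end{proof}

\subsection{Completion of the Upper Bound}
\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Work on~\eqref{eq:coarse} and the events of Lemmas~\ref{lem:confidence} and~\ref{lem:learners}. Their total failure probability is at most $6\zeta=\delta$. Stage~1 has cost at most $\Delta+(1-\Delta)c_0\le\tau$. Stage~2 is feasible because $c^*\in\cS_t$, and Stage~3 is feasible by Lemma~\ref{lem:safe}. By Lemma~\ref{lem:localize}, the first two stages have regret $\lesssim n_0+hn_1$.

Fix a round $t$ of Stage~3 and a context $x$. Put
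\[
s_{j,t}=\safe_t(p_{j,t}),\qquad e_{j,t}(x)=r_{j,t}(x)+w_t(x,s_{j,t})/\Delta.
\]
Lemma~\ref{lem:safe} gives $v(x;c_j)\le f^*(x,s_{j,t})+e_{j,t}(x)$. It also shows that $s_{i,t}$ is $c_j$-feasible for all $i,j$. Hence
\begin{equation}\label{eq:compare}
v(x;c_i)\le f^*(x,s_{i,t})+e_{i,t}(x)\le v(x;c_j)+e_{i,t}(x)\le f^*(x,s_{j,t})+e_{i,t}(x)+e_{j,t}(x).
\end{equation}

Let $\bar c$ be as in Definition~\ref{def:vertex}. By Carath\'eodory's theorem, it is a convex combination of vertices indexed by a set $I$ with $|I|\le\min\{d+1,N\}$. This set is fixed during the phase and does not depend on $x$. With $\chi(x)=\eta\bar w(x,\pi^*)+1/T$, we have $\bar c(x,\pi^*)\le\tau+\chi(x)$. So some $i\in I$ has $c_i(x,\pi^*)\le\tau+\chi(x)$. The mixture that puts weight $\Delta/(\Delta+\chi(x))$ on $\pi^*$ and the rest on $a_0$ is then $c_i$-feasible. It follows that $v(x;c^*)\le v(x;c_i)+\chi(x)/\Delta$. Averaging~\eqref{eq:compare} over $j$ yields
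\begin{equation}\label{eq:oneround}
v(x;c^*)-f^*(x,\pi_t)\le\frac{\chi(x)}\Delta+\sum_{i\in I}e_{i,t}(x)+\frac1N\sum_{j=1}^Ne_{j,t}(x).
\end{equation}

As measures, $s_{j,t}\le N\pi_t$. The Cauchy--Schwarz inequality and~\eqref{eq:width} therefore give $\sum_t\EE_Xw_t(X,s_{j,t})\le W\sqrt{NT}$. With Lemma~\ref{lem:learners}, this shows that $\sum_t\EE_Xe_{j,t}(X)\lesssim\sqrt{NT}$ for every $j$. Summing~\eqref{eq:oneround} over at most $P$ phases bounds the regret of Stage~3 by
\[
\frac{T\,\EE_X\chi(X)}\Delta+P\bigl(\min\{d+1,N\}+1\bigr)\max_j\sum_t\EE_Xe_{j,t}(X)
\lesssim\frac{\eta T}{\sqrt{n_1}}+\sqrt{NT},
\]
where we used Lemma~\ref{lem:localize} for the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $q=1/2$ for the first claim and $q=3/4$ for the second. Put $\kappa=\kappa_q(\nu_d)$ and
\[
\Lambda=T^\kappa,\qquad n_1=\lceil\Lambda^{2q}\rceil,\qquad \eta=\Lambda^{1+q}/T\le1.
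\]
Set $n_0=0$ if $q=1/2$, and $n_0=\lceil\Lambda\rceil$ if $q=3/4$. Since $2q\kappa\le6/7$, we have $n_0+n_1\le T$ for large $T$. For the remaining horizons, play $a_0$. The terms $n_0$, $hn_1$, and $\eta T/\sqrt{n_1}$ are all $\mathcal O(\Lambda)$.

For finite $\nu$, the definition of $\kappa=\kappa_q(\nu)$ is equivalent to
\begin{equation}\label{eq:identity}
\nu\bigl(1-(1+q)\kappa\bigr)=2\kappa-1.
\end{equation}
If $d<\infty$, Lemma~\ref{lem:polytope} thus gives $N\le C_d\eta^{-\nu_d}=C_d\Lambda^2/T$. If $d=\infty$, then $\eta=1$ and we take $N=1$. In both cases $\sqrt{NT}=\mathcal O(\Lambda)$, and Proposition~\ref{prop:reduction} applies.
\end{proof}

\section{Hard Examples and Their Regret Lower Bounds}\label{app:lower}
We describe one construction, verify the assumptions, and bound its regret from below. We then specialize it to a ball and to a cube.

\subsection{Model Classes and Verification of the Assumptions}
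\begin{definition}
A \emph{cap system} on a convex set $\Theta$, of size $J$, depth $\eta$, and overlap $L$, is a list of affine functions $g_1,\ldots,g_J:\Theta\to[0,1]$ with two properties. Each $g_i$ vanishes somewhere on $\Theta$. Each $\theta\in\Theta$ has $g_i(\theta)<\eta$ for at most $L$ indices $i$.
\end{definition}

Let $\cX$ be a set of positive integers. For each context $k$, we choose positive numbers $\eps,h,\sigma$ with
\begin{equation}\label{eq:template}
2\eps\le h\le\min\{1/8,2^{-\sqrt k}\},\qquad \eps\le2^{-k/3},\qquad\sigma\le1/8.
\end{equation}
We also choose a cap system of depth $\eps/\sigma$, size $J\le4^k$, and overlap at most $3h/\eps$. All of these depend on $k$. Set $\tau=1/2$. The actions at context $k$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Action & Baseline reward $f_0$ & Cost $c_\theta$\\
\midrule
Safe action $a_0$ & $0$ & $0$\\
Default action $b$ & $1/2$ & $1/2$\\
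Candidate $i\in[J]$ & $1/2+\eps-h$ & $1/2+\sigma g_i(\theta)$\\
Probe $S\subseteq[J]$ (only if $q=3/4$) & $1/8$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
We label them by elements of one countable action set, with unused labels behaving like $a_0$. Let $f_{k,i}$ equal $f_0+h$ at context $k$ on candidate $i$ and on every probe containing $i$, and equal $f_0$ elsewhere. We say that $f_{k,i}$ \emph{raises} candidate $i$. The classes are
\[
\cF=\{f_0\}\cup\{f_{k,i}:k\in\cX,\ i\in[J]\},\qquad\cC=\{c_\theta:\theta\in\Theta\}.
\]
The class $\cC$ is convex, and $\Delta=1/2$.

\begin{lemma}\label{lem:verify}
We have $\log\cN(\cF,u)=\mathcal O(\log^2(e/u))$, and Assumption~\ref{ass:known} holds. If probes are present, Assumption~\ref{ass:design} holds with $M=2$.
\end{lemma}
\begin{proof}
Since $\|f_{k,i}-f_0\|_\infty\le2^{-\sqrt k}$, a $u$-cover consists of $f_0$ and the $f_{k,i}$ with $k<\log_2^2(1/u)$. The bound $J\le4^k$ gives the entropy claim.

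At a fixed context, a nonzero reward difference has largest absolute value $h$. It equals $\pm h$ on exactly half of the probes. The uniform distribution on probes therefore gives $M=2$.

For Assumption~\ref{ass:known}, fix a known $\theta$ and a context $k$. Call candidate $i$ \emph{active} if $\sigma g_i(\theta)<\eps$. There are at most $3h/\eps$ active candidates. For each of them, let $p_i$ put mass $1/(2c_\theta(k,i))\in[1/2,1]$ on $i$ and the rest on $a_0$. Both $p_i$ and $b$ have cost exactly $1/2$.

Every action other than a raised active candidate has reward at most its cost. If no active candidate is raised, $b$ is therefore optimal. If an active candidate $i$ is raised, every action has reward at most $f^*(k,i)/c_\theta(k,i)$ times its cost, so $p_i$ is optimal. In either case the optimal value is at most $1/2+\eps$. Each $p_i$ has reward at least
\[
\frac{1/2+\eps-h}{1+2\eps}\ge\frac12-h,
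\]
and hence regret at most $2h$.

At contexts with $\eps\le T^{-1/2}$, the learner plays $b$, for total regret at most $\sqrt T$. By~\eqref{eq:template}, there are at most $\frac32\log_2T$ other contexts. At each of them, it tries every active $p_i$ on $n=\lceil8h^{-2}\log(2eT/\delta)\rceil$ visits. It accepts $i$ if the average reward exceeds $f_0(k,p_i)+h/4$. After these trials it plays an accepted $p_i$, or $b$ if there is none. All these policies are feasible.

Raising $i$ adds at least $h/2$ to the reward of $p_i$. By the martingale form of Hoeffding's inequality, each trial errs with probability at most $e^{-nh^2/8}\le\delta/(2T)$. At most $T$ trials start, so with probability at least $1-\delta/2$ none errs. On that event, the regret accumulated on visits to one of these contexts is at most
\[
(3h/\eps)\cdot n\cdot2h\le54\sqrt T\log(2eT/\delta).
\]
The regret at the realized contexts is thus $\mathcal O(\sqrt T\log^2(eT/\delta))$. Its terms lie in $[0,1]$, and $\Reg(T)$ is the sum of their conditional means. Lemma~\ref{lem:mart} with $\zeta'=\delta/2$ gives the same order for $\Reg(T)$.
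\end{proof}

\subsection{Regret When Both Functions Are Unknown}
\begin{lemma}\label{lem:hard}
Let $Q$ be the point mass at $k$, and let labels be conditionally independent Bernoulli variables. Every learner has, for some $(f^*,c^*)\in\cF\times\cC$,
\[
\EE\Reg(T)\ge10^{-3}\Lambda_0,\qquad
\Lambda_0=\min\Bigl\{T\eps,\ \frac Jh,\ \frac h{\sigma^2},\ \frac1{h^2}\Bigr\}.
\]
The last entry is omitted if there are no probes.
\end{lemma}
\begin{proof}
Let $\PP_0$ be the law of the interaction under $f_0$ and any fixed cost. Let $\PP_i$ be its law under $(f_{k,i},c_{\theta_i})$, where $g_i(\theta_i)=0$. Under $\PP_0$, the action $b$ is feasible and has the largest reward. Under $\PP_i$, candidate $i$ is feasible and beats every other action by at least $\eps$. So regret terms are nonnegative in all these instances, even for infeasible policies.

Let $\bar R$ be the largest expected regret among them, and suppose that $\bar R<10^{-3}\Lambda_0$. Let $n(i)$ count the plays of candidate $i$, and let $n_{\rm pr}$ count the probes. Under $\PP_0$, a candidate loses at least $h/2$ and a probe loses $3/8$. Hence
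\[
\sum_i\EE_0n(i)\le2\bar R/h,\qquad\EE_0n_{\rm pr}\le3\bar R.
\]
Choose $i$ with $\EE_0n(i)\le2\bar R/(hJ)$.

The two instances differ by $h$ in the rewards of candidate $i$ and of some probes. They differ by at most $\sigma$ in the costs of candidates, and agree elsewhere. All means that differ lie in $[1/8,3/4]$, where the Bernoulli divergence is at most ten times the squared difference. The chain rule gives
\[
\mathrm{KL}(\PP_0\|\PP_i)\le10\bar R\Bigl(\frac{2h}J+\frac{2\sigma^2}h+3h^2\Bigr)\le0.07,
\]
where the term $3h^2$ is absent without probes. By Pinsker's inequality, the total variation distance is below $0.19$. By Markov's inequality,
\[
\PP_0\{n(i)\ge T/2\}\le\frac{4\bar R}{hT}\le\frac{2\bar R}{\eps T}\le0.002.
\]
Thus $\PP_i\{n(i)<T/2\}\ge0.8$. The expected regret under $\PP_i$ is then at least $0.4T\eps>\bar R$, a contradiction.
\end{proof}

\subsection{Completion of the Lower Bound}
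\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\kappa=\kappa_q(\nu_d)$. At context $k$, set
\begin{equation}\label{eq:parameters}
\Lambda=2^{\kappa k},\qquad\sigma=\Lambda^{-q},\qquad
h=\begin{cases}2^{-\sqrt k},&q=1/2,\\ \Lambda^{-1/2},&q=3/4.\end{cases}
\end{equation}
If $q=1/2$, then $h/\sigma^2=2^{-\sqrt k}\Lambda$. If $q=3/4$, then $h/\sigma^2=h^{-2}=\Lambda$. It remains to choose $\eps$ and the cap system.

\paragraph{Finite dimension.}
Let $\Theta$ be the Euclidean unit ball in $\RR^d$. Put $\eps=2^{-k}\Lambda$ and $\eta=\eps/\sigma\le1$. For a unit vector $u$, let $g_u(\theta)=(1-\langle u,\theta\rangle)/2$. This function vanishes at $\theta=u$, and $\|u-\theta\|_2^2\le4g_u(\theta)$ on $\Theta$. A maximal $4\sqrt\eta$-separated set of unit vectors therefore gives a cap system of depth $\eta$ and overlap one. By~\eqref{eq:identity}, its size is within constant factors of $\eta^{-\nu_d}=2^{-k}\Lambda^2$.

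Repeat each function $\lceil h/\eps\rceil$ times. Then $J/h=\Omega(2^{-k}\Lambda^2/\eps)=\Omega(\Lambda)$. The map $\theta\mapsto c_\theta$ is $1$-Lipschitz into the uniform norm, so $\log\cN(\cC,u)\le d\log(3/u)$.

\paragraph{Infinite dimension.}
Here $\kappa=1/(1+q)$, so $\sigma=2^{-k}\Lambda\le2^{-k/3}$. Let $\Theta=[0,1]^{\mathbb N}$ and $\eps=\sigma/(2k)$. For $y\in\{0,1\}^k$, put
\[
g_y(\theta)=\frac1k\sum_{l\le k}|\theta_l-y_l|.
\]
These functions are affine on $\Theta$, and $g_y+g_{y'}\ge1/k$ for $y\ne y'$. They form a cap system of size $2^k$, depth $1/(2k)$, and overlap one. Repeating each function $\lceil h/\eps\rceil$ times gives $J/h\ge2^k\ge\Lambda$.

At contexts $k>3\log_2(1/u)$, all costs agree to within $u$. At the other contexts they depend on at most $3\log_2(1/u)$ coordinates. A grid of mesh $u$ in those coordinates shows that $\log\cN(\cC,u)=\mathcal O(\log^2(e/u))$.

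\paragraph{Conclusion.}
In both constructions $1/2\le\kappa\le1/(1+q)$, so $h/\eps$ grows exponentially in $k$. The conditions in~\eqref{eq:template} and the bounds on size and overlap hold for all $k$ beyond some $k_0$. Take $\cX=\{k\ge k_0\}$. The classes do not depend on the horizon, and Lemma~\ref{lem:verify} supplies the remaining assumptions.

For a large horizon $T$, apply Lemma~\ref{lem:hard} with $k=\lfloor\log_2T\rfloor$. We have $T\eps\ge\Lambda$ for the ball and $T\eps\ge\Lambda/(2k)$ for the cube. If $q=1/2$, the expected regret is therefore $\Omega(2^{-\sqrt k}\Lambda)$. If $q=3/4$, it is $\Omega(\Lambda)$ for the ball and $\Omega(\Lambda/k)$ for the cube. Since $\Lambda\ge T^\kappa/2$, the theorem follows.
\end{proof}

\section{Proof of the Result for General Parameter Domains}\label{app:domains}
Rescaling does not change $\nu(\Theta)$, so we assume that $\Theta$ has diameter at most one. We first show that a body which needs many vertices has large cap systems of small overlap.

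\begin{lemma}\label{lem:caps}
For $0<\eta\le1/2$ and every integer $J\ge1$, there is a cap system of $1$-Lipschitz functions on $\Theta$ with size $J$, depth $\eta$, and overlap at most
\[
C_d\log(1/\eta)\Bigl(1+\frac J{\mathsf V(3\eta)}\Bigr).
\]
\end{lemma}
\begin{proof}
For a unit vector $u$, put $g_u(\theta)=\max_{\theta'\in\Theta}\langle u,\theta'-\theta\rangle\in[0,1]$. This function is affine in $\theta$, vanishes at a support point, and is $1$-Lipschitz in each of $u$ and $\theta$. Take $\eta$-nets $\mathcal U$ of the unit sphere and $\mathcal P$ of $\Theta$, each of size at most $(3/\eta)^d$. Consider the finite zero-sum game with payoff $\mathbf 1\{g_u(\theta)<2\eta\}$, in which $\theta\in\mathcal P$ maximizes and $u\in\mathcal U$ minimizes. Its value $\omega$ is positive, since every $u$ has a net point with $g_u\le\eta$.

Draw $n=\lceil\omega^{-1}\log(2|\mathcal U|)\rceil$ independent points from an optimal strategy of the maximizer. With probability at least $1/2$, each $u\in\mathcal U$ has $g_u<2\eta$ at a drawn point. Each unit vector $u$ then has $g_u<3\eta$ at a drawn point. Comparing support functions gives $\mathsf V(3\eta)\le n$, and hence
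\[
\omega\le\frac{2\log(2|\mathcal U|)}{\mathsf V(3\eta)}.
\]

Now draw $J$ independent directions from an optimal strategy of the minimizer. By Lemma~\ref{lem:mart} and a union bound, with probability at least $1/2$, each $\theta\in\mathcal P$ has $g_u(\theta)<2\eta$ for at most $2J\omega+\log(2|\mathcal P|)$ of them. If $\theta\in\Theta$ has $g_u(\theta)<\eta$, its nearest net point has $g_u<2\eta$. These directions therefore give the required system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domains}]
Suppose first that $\nu(\Theta)=0$. Let $\Theta$ contain a ball of radius $r_0$. An affine function from $\Theta$ to $[0,1]$ has gradient norm at most $1/(2r_0)$. Choose a polytope $\Theta'\subseteq\Theta$ with at most $V=\mathsf V(r_0/T)$ vertices and Hausdorff distance at most $r_0/T$ from $\Theta$. It is full-dimensional, so it has at most $V^d$ facets. Some $\theta'\in\Theta'$ satisfies $\|c_{\theta'}-c^*\|_\infty\le1/T$.

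The set $\{\theta\in\Theta':c_\theta\in\cS_t\}$ is a polytope defined by at most $V^d+2mP$ inequalities. It has at most $N=\lceil(V^d+2mP)^d\rceil$ vertices. It contains $\theta'$ whenever the premise of Definition~\ref{def:vertex} holds. Its vertices thus give a vertex rule of accuracy zero. Proposition~\ref{prop:reduction}, with $n_0=0$ and $n_1=1$, yields regret $\lesssim\sqrt{NT}$. We have $N=T^{o(1)}$ because $\nu(\Theta)=0$. If $\Theta$ is a polytope, then $V$ is bounded and $N$ is polylogarithmic.

Suppose next that $\nu(\Theta)>0$, and fix $0<\nu<\nu'<\nu(\Theta)$. Put $q=3/4$ and $\kappa=\kappa_q(\nu)>1/2$. Use~\eqref{eq:parameters} with $\eps=2^{-k}\Lambda$ and $\eta_k=\eps/\sigma$. By~\eqref{eq:identity}, $\eta_k^{-\nu}=2^{-k}\Lambda^2$, so $\eta_k$ decreases geometrically. Since $\mathsf V$ is monotone, $\mathsf V(3\eta_k)\ge\eta_k^{-\nu'}$ for infinitely many $k$.

For these $k$, apply Lemma~\ref{lem:caps} with $J=\lceil\eta_k^{-\nu}h/\eps\rceil=\lceil h\Lambda\rceil$. The overlap is $\mathcal O(k)(1+\eta_k^{\nu'-\nu}h/\eps)$. This is at most $3h/\eps$ for large $k$, because $h/\eps$ grows exponentially. Let $\cX$ consist of the sufficiently large such $k$. The cost entropy is at most $d\log(3/u)$, so Lemma~\ref{lem:verify} gives all three assumptions. At each horizon $T=2^k$ with $k\in\cX$, Lemma~\ref{lem:hard} gives expected regret at least $10^{-3}T^\kappa$. The regret exponent is therefore at least $\kappa>1/2$.
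\end{proof}

\end{document}
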